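# A SHORT PROOF OF THE SECOND ORDER OPTIMALITY CONDITIONS OF CASAS AND TRÖLTZSCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas and Tröltzsch proved a second order sufficient optimality condition for problems in $L^\infty$ with pointwise bounds and finitely many equality and inequality constraints. They assume two-norm differentiability of the data and linear independence of the active gradients away from the bounds. We give a short direct proof under the same assumptions. The active constraints are adjoined to the measure space as atoms, and a single truncation then treats all constraints at once. Coercivity with constant $\delta$ on the extended critical cone is shown to give $L^2$ quadratic growth, with any constant below $\delta/2$, in an $L^\infty$ neighbourhood. The same construction also yields their second order necessary condition.

**Key words.** Second order optimality conditions, two-norm discrepancy, critical cone, quadratic growth

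**AMS subject classifications.** 49K27, 90C46, 90C48

## 1. Introduction

Throughout, $(X,\mathcal S,\mu)$ is a finite measure space and $u_a,u_b\in L^\infty(X)$. Given functionals $J,G_1,\dots,G_m$ on $L^\infty(X)$, we are concerned with the problem

$$
\text{(P)}\quad
\begin{cases}
\text{Minimize } J(u)\\
u_a\le u\le u_b \ \text{ a.e. in } X,\\
G_j(u)=0,\quad 1\le j\le m_1,\\
G_j(u)\le 0,\quad m_1<j\le m .
\end{cases}
$$

The main result of Casas and Tröltzsch [5, Theorem 3.1 and Corollary 3.3] concerns a feasible point $\bar u$ that satisfies the first order conditions and the assumptions (2.1), (A1) and (A3) recalled below. It says that if the Hessian of the Lagrangian is $L^2$-coercive on an extended critical cone $C^\tau_{\bar u}$, with $\tau>0$, then $J$ grows quadratically in $L^2$ on the feasible points $L^\infty$-close to $\bar u$. Their proof has five steps. It sorts the constraints by the sign of $G_j'(\bar u)(u-\bar u)$ and carries one group of them through the estimates separately. A second construction, with its own case distinction, is then needed to reach the cone $C^\tau_{\bar u}$. For a version in $L^p$ spaces see [4].

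Later proofs of related results need different hypotheses. The arguments by weak limits in [2, 6] use additional structure of the second derivative. The direct proof of Casas and Mateos [3] treats a parabolic problem without functional constraints. The closest short argument we know is that of Wachsmuth [10, Theorem 4.4], which proceeds by contradiction and uses a generalized open mapping theorem. It allows a weaker constraint qualification, but it works with one norm and with a larger cone of the type introduced by Maurer and Zowe [9]. It does not contain the theorem of [5]; see Remark 3.4.

Our proof regards the values $G_j(u)$ of the active constraints as further values of the function $u-\bar u$, taken at finitely many new atoms. Bounds and functional constraints then impose sign conditions of the same kind. We set the extended function to zero where its multiplier is large, and one fixed linear operator turns the result into an element of $C^\tau_{\bar u}$. One integral inequality shows that the part removed is negligible. No index set depends on $u$, there are no cases, and neither sequences nor an open mapping theorem are used.

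Several ingredients are borrowed. The corrections along a dual basis $\{h_j\}$ and the estimate on the strongly active subset of $X$ come from [5]. Replacing $u-\bar u$ by a nearby element of a cone is the pattern of [9, 10]. The pair $(u,G(u))$ is the usual slack variable device; see [1, 10]. Measuring errors by a quantity that includes the first order terms is in the spirit of Levitin, Milyutin and Osmolovskii [8]. What we add is the joint truncation, which makes the rest of the argument in [5] unnecessary.

In Section 2 we introduce the construction and use it to reprove the necessary condition. Section 3 contains the main theorem, whose proof does not use the necessary condition. The control applications in [5, Sections 4 and 5] rely only on the statements of these theorems and are not repeated.

## 2. Necessary Optimality Conditions

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and $L^\infty$ norms, and $\chi_A$ for the characteristic function of $A$. Fix a feasible point $\bar u$ near which $J$ and the $G_j$ are of class $C^2$ in $L^\infty(X)$. Put

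$$I_0=\{j: G_j(\bar u)=0\},\qquad X_\varepsilon=\{x\in X: u_a(x)+\varepsilon\le\bar u(x)\le u_b(x)-\varepsilon\}.$$

The regularity assumption of [5] asks for $\bar\varepsilon>0$ and $\{h_j\}_{j\in I_0}\subset L^\infty(X)$ with

$$h_j=0 \text{ outside } X_{\bar\varepsilon},\qquad G_i'(\bar u)h_j=\delta_{ij}\qquad(i,j\in I_0).\tag{2.1}$$

The first order conditions ask for numbers $\bar\lambda_1,\dots,\bar\lambda_m$ such that, with $L=J+\sum_j\bar\lambda_jG_j$,

$$\bar\lambda_j\ge0\ \text{ if } j>m_1,\qquad \bar\lambda_j=0\ \text{ if } j\notin I_0,\tag{2.2}$$

$$L'(\bar u)(u-\bar u)\ge0\quad\text{whenever } u_a\le u\le u_b.\tag{2.3}$$

We keep the labels of [5] for the remaining assumptions. The second is needed in this section only.

**(A1)** The derivatives $J'(\bar u)$ and $G_j'(\bar u)$ are given by integration against functions $f,g_j\in L^2(X)$.

**(A2)** $L''(\bar u)w_k^2\to L''(\bar u)w^2$ whenever $\{w_k\}$ is bounded in $L^\infty(X)$ and $w_k\to w$ a.e.

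By (A1), $L'(\bar u)$ is represented by $d=f+\sum_j\bar\lambda_jg_j$. Testing (2.3) with the function equal to $u_a$ on $\{d>0\}$ and to $u_b$ elsewhere gives

$$\bar u=u_a\ \text{ a.e. on }\{d>0\},\qquad \bar u=u_b\ \text{ a.e. on }\{d<0\}.\tag{2.4}$$

Let $C_{\bar u}$ be the set of $h\in L^\infty(X)$ such that

$$h\ge0\ \text{ a.e. on }\{\bar u=u_a\},\qquad h\le0\ \text{ a.e. on }\{\bar u=u_b\},\tag{2.5}$$

$$G_j'(\bar u)h\le0\ \text{ for } j\in I_0,\ \text{ with equality if } j\le m_1 \text{ or } \bar\lambda_j\ne0.\tag{2.6}$$

For $\tau\ge0$, the critical cones are defined by

$$X^\tau=\{x\in X:|d(x)|>\tau\},\qquad C^\tau_{\bar u}=\{h\in C_{\bar u}: h=0\text{ a.e. on }X^\tau\}.$$

The necessary condition [5, Theorem 2.2] reads as follows.

**THEOREM 2.1.** *Let $\bar u$ be a local solution of* (P) *in the sense of $L^\infty(X)$, with $J$ and the $G_j$ of class $C^2$ near $\bar u$. If* (2.1)–(2.3), (A1) *and* (A2) *hold, then $L''(\bar u)h^2\ge0$ for all $h\in C^0_{\bar u}$.*

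Before the proof we describe the construction used in both sections. Let $Z$ be the disjoint union of $X$ and $I_0$, and extend $\mu$ to $Z$ by giving each $j\in I_0$ mass one. Define the multiplier $\omega$ on $Z$ and, for each feasible $u$, the function $z_u$ on $Z$ by

$$\omega=d,\quad z_u=u-\bar u\quad\text{on } X;\qquad \omega(j)=-\bar\lambda_j,\quad z_u(j)=G_j(u)\quad\text{for } j\in I_0.$$

Let $K$ be the set of $z\in L^\infty(Z)$ that satisfy (2.5) on $X$ and $z(j)\le0$ for $j\in I_0$, with equality if $j\le m_1$. Then $z_u\in K$ for every feasible $u$.

To return from $Z$ to $X$ we use the operator

$$Tz=z|_X+\sum_{j\in I_0}\Big(z(j)-\int_X g_j\,z\,\mathrm d\mu\Big)h_j .$$

By (A1), $T:L^2(Z)\to L^2(X)$ is linear and bounded. For $z\in L^\infty(Z)$ we have $Tz\in L^\infty(X)$, and (2.1) gives

$$Tz=z\ \text{ on } X\setminus X_{\bar\varepsilon},\qquad G_j'(\bar u)Tz=z(j)\ \text{ for } j\in I_0.\tag{2.7}$$

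**LEMMA 2.2.** *Assume* (2.1)–(2.3) *and* (A1). *Let $\tau\ge0$ and $S=X^\tau\cup\{j\in I_0:\bar\lambda_j\ne0\}$. Then every $z\in K$ satisfies*

$$\omega z\ge0\ \text{ a.e. in } Z\qquad\text{and}\qquad T(z\chi_{Z\setminus S})\in C^\tau_{\bar u}.$$

*Proof.* The inequality follows from (2.4) on $X$ and from (2.2) on $I_0$. Put $h=T(z\chi_{Z\setminus S})$. The set where $\bar u$ equals one of its bounds does not meet $X_{\bar\varepsilon}$, and by (2.4) it contains $X^\tau$ up to a null set. On this set $h=z\chi_{X\setminus X^\tau}$ by (2.7), so $h$ satisfies (2.5) and vanishes a.e. on $X^\tau$. Again by (2.7), $G_j'(\bar u)h$ equals $z(j)$ if $\bar\lambda_j=0$ and equals $0$ otherwise. This gives (2.6). □

In particular, every feasible $u$ satisfies

$$\Delta(u):=\int_X d\,(u-\bar u)\,\mathrm d\mu-\sum_{j\in I_0}\bar\lambda_jG_j(u)=\int_Z|\omega z_u|\,\mathrm d\mu\ \ge0.\tag{2.8}$$

By (2.2), $J=L-\sum_{j\in I_0}\bar\lambda_jG_j$ and $J(\bar u)=L(\bar u)$. For feasible $u$ near $\bar u$, Taylor's formula for $L$ therefore gives a point $\xi$ on the segment $[\bar u,u]$ with

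$$J(u)-J(\bar u)=\Delta(u)+\tfrac12L''(\xi)(u-\bar u)^2.\tag{2.9}$$

*Proof of Theorem 2.1.* As in [5], we approximate $h$ and apply the implicit function theorem. Here we prescribe the values of all active constraints.

Let $h\in C^0_{\bar u}$ and $A_k=\{u_a\le\bar u+h/k\le u_b\}$. By (2.5), $\chi_{A_k}\to1$ a.e. Let $z_k$ equal $h\chi_{A_k}$ on $X$ and $G_j'(\bar u)h$ at $j\in I_0$. The functions

$$w_k=Tz_k=h\chi_{A_k}+\sum_{j\in I_0}\Big(\int_{X\setminus A_k}g_jh\,\mathrm d\mu\Big)h_j$$

are bounded in $L^\infty(X)$ and tend to $h$ a.e. By (A2) it suffices to prove $L''(\bar u)w_k^2\ge0$ for each fixed $k$.

Consider the following equations for $\gamma\in\mathbb R^{I_0}$:

$$G_j\Big(\bar u+tw_k+\sum_{i\in I_0}\gamma_ih_i\Big)-t\,G_j'(\bar u)h=0,\qquad j\in I_0.$$

They hold at $(t,\gamma)=(0,0)$. At that point the derivative in $\gamma$ is the identity by (2.1), and the derivative in $t$ vanishes by (2.7). Hence they have a solution $\gamma(t)=o(t)$ for small $t$. Put $u_t=\bar u+tw_k+\sum_i\gamma_i(t)h_i$.

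For small $t>0$ the point $u_t$ is feasible. The active constraints hold by (2.6), and the inactive ones by continuity. The bounds hold on $X_{\bar\varepsilon}$ because $\|u_t-\bar u\|_\infty\to0$. They hold elsewhere because there $u_t=\bar u+th\chi_{A_k}$, and we may take $t\le1/k$.

Moreover, $u_t=\bar u$ a.e. on $X^0$, and $\bar\lambda_jG_j(u_t)=0$ for all $j$. Thus $\Delta(u_t)=0$, and (2.9) yields

$$0\le J(u_t)-J(\bar u)=\tfrac12t^2L''(\bar u)w_k^2+o(t^2).$$

Dividing by $t^2$ and letting $t\to0$ completes the proof. □

## 3. Sufficient Optimality Conditions

From now on $\bar u$ is only assumed to be feasible. The two norms are linked by the following assumption.

**(A3)** $J$ and the $G_j$ are of class $C^2$ in an $L^\infty(X)$-ball around $\bar u$. There is a constant $M$ such that

$$|F''(u)[w_1,w_2]|\le M\|w_1\|\,\|w_2\|,\qquad F\in\{J,G_1,\dots,G_m\},$$

for all $u$ in this ball and all $w_1,w_2\in L^\infty(X)$. Moreover, for each $\eta>0$ there is $\varepsilon>0$ such that

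$$|[L''(u)-L''(\bar u)]w^2|\le\eta\|w\|^2\qquad\text{if } \|u-\bar u\|_\infty<\varepsilon,\ w\in L^\infty(X).$$

In [5] this assumption also contains bounds on the first derivatives in the ball, which we do not need. We can now prove the main theorem.

**THEOREM 3.1.** *Let $\bar u$ be feasible for* (P)*, and assume* (2.1)–(2.3), (A1) *and* (A3). *Suppose that, for some $\delta>0$ and $\tau>0$,*

$$L''(\bar u)h^2\ge\delta\|h\|^2\qquad\forall h\in C^\tau_{\bar u}.\tag{3.1}$$

*Then for each $\theta\in(0,1)$ there is $\varepsilon>0$ such that every feasible $u$ with $\|u-\bar u\|_\infty<\varepsilon$ satisfies*

$$J(u)-J(\bar u)\ \ge\ \theta\Big(\Delta(u)+\frac\delta2\|u-\bar u\|^2\Big)\ \ge\ \frac{\theta\delta}{2}\|u-\bar u\|^2.\tag{3.2}$$

*Proof.* For feasible $u$, write $v=u-\bar u$, $z=z_u$ and $\rho=(\Delta(u)+\|v\|^2)^{1/2}$. The symbols $o$ and $O$ refer to $\|v\|_\infty\to0$ and are uniform in $u$. Notice that $\|v\|\le\rho$, that $\|v\|\to0$ since $\mu(X)<\infty$, and that $\|z\|_\infty\to0$ by continuity of the $G_j$.

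By Lemma 2.2, $h=T(z\chi_{Z\setminus S})$ belongs to $C^\tau_{\bar u}$. The definition of $T$ gives

$$v-h=T(z\chi_S)+\sum_{j\in I_0}\big(G_j'(\bar u)v-G_j(u)\big)h_j .$$

Since $G_j(\bar u)=0$, Taylor's formula and (A3) show that the sum has norm $O(\|v\|^2)=o(\rho)$. On $S$ we have $|\omega|\ge\kappa$, where $\kappa>0$ is the least of $\tau$ and the nonzero numbers $|\bar\lambda_j|$. Hence, by (2.8),

$$\int_Sz^2\,\mathrm d\mu\le\frac{\|z\|_\infty}{\kappa}\int_Z|\omega z|\,\mathrm d\mu=\frac{\|z\|_\infty}{\kappa}\,\Delta(u)=o(\rho^2).\tag{3.3}$$

As $T$ is bounded, it follows that $\|v-h\|=o(\rho)$.

Consequently $Bv^2-Bh^2=B[v-h,v+h]=o(\rho^2)$ for every $L^2$-bounded symmetric bilinear form $B$. This applies to $L''(\bar u)$ and to the scalar product. From (2.9), (A3) and (3.1) we obtain

$$J(u)-J(\bar u)=\Delta(u)+\tfrac12L''(\bar u)h^2+o(\rho^2)\ \ge\ \Delta(u)+\tfrac\delta2\|v\|^2+o(\rho^2).$$

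Since $\Delta(u)+\frac\delta2\|v\|^2\ge\min\{1,\delta/2\}\,\rho^2$, this proves (3.2). □

Theorem 3.1 contains [5, Corollary 3.3]. In [5, Theorem 3.1] the second order hypothesis takes another form: for some $\delta_1>0$ and $\delta_2\ge0$,

$$L''(\bar u)h^2\ge\delta_1\|h\|^2_{L^2(X\setminus X^\tau)}-\delta_2\|h\|^2_{L^2(X^\tau)}\qquad\forall h\in C_{\bar u}.\tag{3.4}$$

Restricting (3.4) to $C^\tau_{\bar u}$ gives (3.1) with $\delta=\delta_1$, so that theorem follows at once.

**COROLLARY 3.2.** *Let $\bar u$ be feasible, and assume* (2.1)–(2.3), (A1), (A3) *and* (3.4) *with some $\tau>0$. Then for each $\alpha\in(0,\delta_1/2)$ there is $\varepsilon>0$ such that $J(u)\ge J(\bar u)+\alpha\|u-\bar u\|^2$ for all feasible $u$ with $\|u-\bar u\|_\infty<\varepsilon$.*

The proof in [5] gives the constant $\delta_1/64$. It reaches the cone $C^\tau_{\bar u}$ by showing that (3.1) implies (3.4) [5, Theorem 3.2]. We did not need this implication, but it also follows from Lemma 2.2.

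**THEOREM 3.3.** *Let $\bar u$ be feasible, assume* (2.1)–(2.3), (A1) *and* (A3)*, and fix $\tau>0$. Then* (3.1) *holds for some $\delta>0$ if and only if* (3.4) *holds for some $\delta_1>0$ and $\delta_2\ge0$.*

*Proof.* It remains to derive (3.4) from (3.1). Given $h\in C_{\bar u}$, let $z\in K$ equal $h$ on $X$ and $G_j'(\bar u)h$ at $j\in I_0$. Then $Tz=h$. Put $e=T(z\chi_S)$. By Lemma 2.2, $h-e\in C^\tau_{\bar u}$. By (2.6), $z$ vanishes on $S\cap I_0$, so $\|e\|\le\|T\|\,\|h\|_{L^2(X^\tau)}$.

Let $N$ be an $L^2$ bound for the form $B=L''(\bar u)-\delta(\cdot,\cdot)_{L^2(X)}$. By (3.1) and Young's inequality,

$$0\le B(h-e)^2\le Bh^2+2N\|h\|\,\|e\|+N\|e\|^2\le Bh^2+\frac\delta2\|h\|^2+\Big(N+\frac{2N^2}{\delta}\Big)\|e\|^2.$$

This gives (3.4) with $\delta_1=\delta/2$ and $\delta_2=(N+2N^2/\delta)\|T\|^2$. □

**REMARK 3.4.** We close with three comments on the hypotheses of Theorem 3.1. In the two examples below, $X=(0,1)$ with Lebesgue measure, $u_a=0$, $u_b=1$ and $\bar u=0$.

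(i) The condition $\tau>0$ is used only in (3.3). An example of Dunn [7], reproduced in [5, Remark 3.4], shows that $\tau=0$ is not enough.

(ii) Assumption (2.1), which provides the operator $T$, cannot simply be omitted. Take $J(u)=-\int_0^1u^2\,\mathrm dx$, the single equality constraint $G_1(u)=\int_0^1(xu-u^2)\,\mathrm dx=0$, and $\bar\lambda_1=0$. Then $C^\tau_{\bar u}=\{0\}$, and all hypotheses except (2.1) hold. Yet $u(x)=x\chi_{(0,t)}(x)$ is feasible for $0<t<1$, with $\|u\|_\infty=t$ and $J(u)<J(\bar u)$.

(iii) Condition (3.1) does not imply the hypothesis of [10, Theorem 4.4], even when the data are smooth in $L^2(X)$. Take $m=0$ and $J(u)=\int_0^1(u-u^2)\,\mathrm dx$. Then $d=1$ and $C^{1/2}_{\bar u}=\{0\}$, so Theorem 3.1 applies. The cone in [10] consists here of all $h\ge0$ with $J'(\bar u)h\le\eta\|h\|$, for some fixed $\eta>0$. It contains $h=\chi_{(0,t)}$ for $t\le\min\{1,\eta^2\}$, and $J''(\bar u)h^2=-2\|h\|^2<0$.
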